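# Complete global optimization from function bounds: sharp thresholds for the numbers of variables, equations and nonconvex variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask when a spatial branch-and-bound method can enclose all global minimal points, and give valid bounds on the optimal value, for every well-posed problem with nonlinear equality constraints. A problem is well-posed if its optimal value is continuous under uniformly small perturbations of the data. A method knows the data only through strict bounds on boxes.

Fix the number $n$ of variables, the number $m$ of equations, and the number $q$ of variables in which the objective and the inequality constraint may be nonconvex. If $m\in\{0,1,2,4,8\}$, or $n\le 2m-2$, or $q\le m-1$, we construct such a method. For linearly convergent bounds its running time is polynomial in a condition number. In all other cases with even $m$ a method exists, but none with polynomial running time unless P = NP. In all other cases with odd $m$ no method exists, even for polynomial data and with bounds on derivatives up to any fixed order. The smallest such case has three equations in five variables.

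**Key words:** Complete global optimization; spatial branch-and-bound; equality constraints; valid upper bounds; improvement function; computational complexity.

## 1 Introduction

For $X=[0,1]^n$ and continuous functions $f,\omega:X\to\mathbb R$ and $h:X\to\mathbb R^m$ we study the problem

$$P:\qquad \min_x f(x)\quad\text{s.t.}\quad \omega(x)\le 0,\ h(x)=0,\ x\in X.$$

Its feasible set is $\Omega$, its set of global minimal points is $S$, and its optimal value is $v$, with $v=+\infty$ for $\Omega=\emptyset$. Several inequalities are combined by taking their maximum, and other boxes are rescaled. The class $\mathcal P(n,m,q)$, $0\le q\le n$, consists of the problems in which $f$ and $\omega$ are convex in the last $n-q$ variables when the first $q$ are fixed. In particular, $q=n$ imposes no convexity at all.

Our goal is to determine the triples $(n,m,q)$ for which a single method, working with bounds on function values,

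- encloses $S$ and $v$ to given tolerances, or proves infeasibility,
- terminates on every problem on which any such method can terminate,
- does so in time polynomial in a condition number.

The difficulty lies in valid upper bounds on $v$, since these require a proof of feasibility. For inequality constraints, convergent upper bounds are constructed under regularity conditions in [14, 13]. Schwarze, Stein, Kirst and Rodestock [19] use the improvement function $\max\{\omega(x),f(x)-f(s)\}$ to enclose all of $S$. Their method terminates when the tolerance exceeds the gap $\sigma$ between $v$ and the infimum of $f$ over the Slater points. This does not cover equations, because an equation written as two inequalities leaves no Slater points. The established tests for equations use interval Newton methods [12] or Miranda's theorem [9], and they are designed for regular zeros.

Franek and Krčál [7] showed that a zero survives all perturbations of a given size exactly if a certain map into a sphere cannot be extended. Using [2], they decide this in polynomial time for $m\le2$ and for $n\le 2m-3$. For even $m$ it is decidable by a theorem of Vokřínek [20], who gives no time bound. For odd $m\ge3$ they deduce from [3] that it is undecidable on simplicial complexes of dimension $2m-2$, and with inequalities on boxes of unrestricted dimension. Franek, Ratschan and Zgliczynski [8] conclude that no interval algorithm decides all robust systems. They leave open which restrictions on the numbers of variables and equations suffice.

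We obtain the following classification (Theorem 2.5).

| Triple $(n,m,q)$ | Method for all well-posed problems |
|---|---|
| $m\in\{0,1,2,4,8\}$, or $n\le2m-2$, or $q\le m-1$ | exists, with polynomial running time |
| any other triple, $m$ even | exists, but is not polynomial unless P = NP |
| any other triple, $m$ odd | does not exist |

Thus the dimension $2m-2$, which is undecidable for general complexes, is tractable in Euclidean space. One further variable makes it hard, and $m$ nonconvex variables suffice for this. Four or eight equations can be treated in polynomial time for each $n$, whereas six equations in eleven variables cannot, unless P = NP.

The article is organized as follows. Section 2 fixes the model and states the main theorem. Section 3 identifies the best upper bound implied by a collection of box bounds and builds a branch-and-bound method on it. Section 4 computes upper bounds in polynomial time, and Section 5 proves the negative results. Section 6 contains final remarks.

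## 2 Methods and well-posed problems

We write $\|\cdot\|$ for the maximum norm, which is used for all distances, and $|\cdot|$ for the Euclidean norm.

### 2.1 The gap $\sigma$

A problem $P'$ is an *$\eta$-perturbation* of $P$ if its data are continuous and differ from $f,\omega,h_1,\dots,h_m$ by at most $\eta$ on $X$. Let $v^-(\eta)$ and $v^+(\eta)$ be the infimum and the supremum of the optimal values $v(P')$ of all $\eta$-perturbations. Then

$$v^-(\eta)=\min\{f(x)-\eta \mid \omega(x)\le\eta,\ \|h(x)\|\le\eta,\ x\in X\}. \tag{1}$$

By compactness, $v^-(\eta)\to v$ as $\eta\searrow0$, and $v^-(\eta)=+\infty$ for small $\eta$ if $\Omega=\emptyset$. With the convention $\infty-\infty=0$ we put

$$v_*=\lim_{\eta\searrow0}v^+(\eta),\qquad \sigma(\eta)=v^+(\eta)-v^-(\eta),\qquad \sigma=v_*-v=\lim_{\eta\searrow0}\sigma(\eta).$$

**Definition 2.1.** *The problem $P$ is well-posed if $\sigma=0$.*

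For $m=0$ this is the gap $\sigma$ from [19]. Indeed, each Slater point remains feasible under small perturbations, while only Slater points are feasible for $\omega+\eta$. Hence $v_*$ is the infimum of $f$ over the Slater points.

For $C^1$ constraints, the Mangasarian–Fromovitz condition at one minimal point implies well-posedness. It provides nearby regular zeros of $h$ in the interior of $X$ with $\omega<0$, and these survive small perturbations. Well-posedness is considerably weaker.

**Example 2.2.** On $[-1,1]^4\subset\mathbb C^2$ let $\omega=-1$ and $h(z_1,z_2)=(2z_1\bar z_2,\,|z_1|^2-|z_2|^2)\in\mathbb R^3$. Then $\Omega=\{0\}$ and $Dh(0)=0$. On each sphere around $0$, the map $h$ is a multiple of the Hopf map, which is not null-homotopic. So every sufficiently small perturbation has a zero inside that sphere, and $P$ is well-posed for every $f$.

### 2.2 Methods

A *bounding procedure* for a continuous function $g$ assigns rational numbers $\ell_g(B)$, $u_g(B)$ to each rational sub-box $B\subseteq X$ with longest edge $w(B)>0$. We require

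$$\ell_g(B)<g(x)<u_g(B)\quad\text{for all }x\in B,$$

and that $u_g(B)-\ell_g(B)\to0$ uniformly as $w(B)\to0$. Valid bounds can always be made strict by widening them slightly. The procedure has *quality* $L\ge1$ if $u_g(B)-\ell_g(B)\le Lw(B)$ and the encoding length of the bounds is at most $L$ times that of $B$.

For tolerances $\varepsilon,\delta>0$ let

$$S_{\varepsilon,\delta}=\{x\in X\mid f(x)\le v+\varepsilon,\ \omega(x)\le\delta,\ \|h(x)\|\le\delta\}.$$

A *method* for $\mathcal P(n,m,q)$ is a deterministic algorithm which receives rational $\varepsilon,\delta>0$ and accesses $P$ only through bounding procedures for $f,\omega,h_1,\dots,h_m$. If it stops, it either reports $\Omega=\emptyset$, or it returns rational numbers $\underline v,\overline v$ and a finite list $\mathcal O$ of boxes with

$$\underline v\le v\le\overline v\le\underline v+\varepsilon,\qquad S\subseteq\bigcup_{B\in\mathcal O}B\subseteq S_{\varepsilon,\delta}. \tag{2}$$

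Its output must be correct for every problem in the class and all bounding procedures.

**Lemma 2.3.** *If a method stops on $P$, then $\sigma<\varepsilon$.*

*Proof.* For $\Omega=\emptyset$ we have $\sigma=0$, so let $\Omega\neq\emptyset$. The method has received finitely many strict bounds. For some $\eta>0$ they are valid for every $\eta$-perturbation, and they can be completed to bounding procedures for it. Hence the output is correct for all $\eta$-perturbations in the class.

These include $(f-\eta,\omega,h)$, so $\underline v\le v-\eta$. They also include all $(f+\eta,\omega+\eta,h')$ with $\|h'-h\|\le\eta$, whose optimal values have supremum $v^+(\eta)$. Therefore $v_*\le v^+(\eta)\le\overline v\le v-\eta+\varepsilon$. □

The same finiteness argument is used in [8]. It shows that no method can avoid the restriction on the tolerance found in [19].

**Definition 2.4.** *A method is* universal *if it stops whenever $\sigma<\varepsilon$. It is* efficient *if, whenever the bounding procedures have quality $L$ and $\eta\in(0,1]$ satisfies*

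$$\eta\le\delta,\qquad \sigma(\eta)+\eta\le\varepsilon, \tag{3}$$

*it stops in time polynomial in $L/\eta$ and the encoding lengths of $\varepsilon,\delta$.*

The ratio $L/\eta$ is our condition number. The polynomial may depend on $n,m,q$.

### 2.3 The main result

We call $(n,m,q)$ *tractable* if $m\in\{0,1,2,4,8\}$, or $n\le2m-2$, or $q\le m-1$.

**Theorem 2.5.** *Fix $n\ge1$, $m\ge0$ and $0\le q\le n$. The following holds for the class $\mathcal P(n,m,q)$.*

*a) If the triple is tractable, there is a method which is universal and efficient.*

*b) If it is not tractable and $m$ is even, there is a universal method, but no efficient one unless P = NP.*

*c) If it is not tractable and $m$ is odd, no method stops on all well-posed problems with rational polynomial data. For each fixed $r$, this remains true if the method also has bounding procedures for all partial derivatives up to order $r$, and needs to be correct only for polynomial data.*

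## 3 A branch-and-bound approach with exact upper bounds

### 3.1 The best upper bound

A *table* $T$ is a finite list of sub-boxes, including $X$, together with strict bounds for the data of some problem on each of them. For $g\in\{f,\omega,h_1,\dots,h_m\}$, let $\ell_g(x)$ be the largest lower bound and $u_g(x)$ the smallest upper bound among the boxes containing $x$. A problem is *consistent* with $T$ if its data lie strictly between these functions. Since the boxes are closed, $\ell_g\le\ell_g(x)$ and $u_g\ge u_g(x)$ hold near each $x$.

The best upper bound implied by $T$ is

$$\widehat v(T)=\sup\{v(P')\mid P'\text{ is consistent with }T\}.$$

To describe it, we use the improvement function at level $t$,

$$\psi_t(x)=\max\{\omega(x),f(x)-t\},$$

and the sets

$$\begin{aligned}K_t&=\{x\in X\mid \max\{u_\omega(x),u_f(x)-t\}\le0\},\\ A&=\{x\in X\mid \ell_{h_i}(x)\ge0\text{ or }u_{h_i}(x)\le0\text{ for some }i\}.\end{aligned}$$

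The table proves $\psi_t<0$ on $K_t$ and $h\ne0$ on $A$.

The hyperplanes through the facets of the boxes cut $X$ into polynomially many cells, and $K_t$ and $A$ are unions of closed cells. Each cell $c\subseteq A$ lies in a box on which the table fixes the sign of some $h_i$. Label $c$ with the corresponding vector $\lambda(c)=\pm e_i$. Then every consistent $h$ satisfies $\langle h,\lambda(c)\rangle>0$ on the closed cell $c$. In particular, a cell and one of its faces never have opposite labels.

The labels therefore define a simplicial map $\varphi$ from the barycentric subdivision of $A$ to the boundary of the cross-polytope, which we identify with $S^{m-1}$. On the relative interior of $c$ we also have $\langle\varphi,\lambda(c)\rangle>0$. Hence the linear homotopy shows

$$h|_A\simeq\varphi\quad\text{in }\mathbb R^m\setminus\{0\}\quad\text{for every consistent }h. \tag{4}$$

We will often use Borsuk's homotopy extension theorem: whether a map from a closed subset of a compact metric space into $\mathbb R^m\setminus\{0\}$ extends to the whole space depends only on its homotopy class. The next lemma adapts [7, Lem. 3.3] to tables.

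**Lemma 3.1.** *For $t\in\mathbb R$ we have $\widehat v(T)\le t$ if and only if $\varphi|_{A\cap K_t}$ has no continuous extension $K_t\to S^{m-1}$. For $m=0$ this condition means $K_t\ne\emptyset$.*

*Proof.* If there is no extension, then by (4) every consistent $h$ has a zero in $K_t$. Since $\psi_t<0$ there, $\widehat v(T)\le t$ follows.

Now let an extension exist, and fix a consistent problem. By (4) and the theorems of Borsuk and Tietze, there is a continuous $\Phi:X\to\mathbb R^m$ with $\Phi=h$ on $A$ and without zeros in $K_t$. The set $W$ of points at which $\Phi$ satisfies the bounds for $h$ is open and contains $A$. Outside $A$ the value $0$ satisfies the bounds. As these take finitely many values, $\tau\Phi$ satisfies them outside $A$ for some $\tau\in(0,1)$.

Choose a continuous $\chi:X\to[\tau,1]$ with $\chi=1$ on $A$ and $\chi=\tau$ outside $W$. Then $h'=\chi\Phi$ is consistent, since on $W\setminus A$ it lies between $0$ and $\Phi$. It has no zero in $K_t$.

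At each zero $x$ of $h'$ we thus have $u_\omega(x)>0$ or $u_f(x)>t$. By raising $\omega$ or $f$ locally, we obtain consistent functions whose improvement function is positive near $x$. Finitely many such neighborhoods cover the zero set of $h'$. The pointwise maxima $f',\omega'$ of the corresponding functions are consistent, and $(f',\omega',h')$ has optimal value larger than $t$. □

In particular, $\widehat v(T)$ is $+\infty$ or one of the numbers $u_f(B)$.

### 3.2 The algorithm and its convergence

An *exact rule* for a class is a computable map $U$ from tables to $\mathbb Q\cup\{+\infty\}$ such that

$$v(P)\le U(T)\le\widehat v(T)$$

for every problem $P$ in the class that is consistent with $T$.

**Algorithm 1.** Start with $\mathcal W=\{X\}$, an empty list $T$, and $\overline v=+\infty$. Repeat the following steps.

1. Add all boxes of $\mathcal W$, with their bounds, to $T$. Replace $\overline v$ by $\min\{\overline v,U(T)\}$.
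2. Discard each $B\in\mathcal W$ with $\ell_f(B)\ge\overline v$, or $\ell_\omega(B)\ge0$, or $0\notin(\ell_{h_i}(B),u_{h_i}(B))$ for some $i$.
3. If $\mathcal W$ is empty, report $\Omega=\emptyset$. Otherwise put $\underline v=\min_{B\in\mathcal W}\ell_f(B)$.
4. Return $\underline v$, $\overline v$ and $\mathcal O=\mathcal W$ if $\overline v\le\underline v+\varepsilon$ and all $B\in\mathcal W$ and all $i$ satisfy
$$u_f(B)\le\underline v+\varepsilon,\qquad \max\{u_\omega(B),u_{h_i}(B),-\ell_{h_i}(B)\}\le\delta.$$
5. Replace each box of $\mathcal W$ by the $2^n$ boxes obtained by halving all edges.

**Theorem 3.2.** *With an exact rule, Algorithm 1 is a universal method. For bounds of quality $L$ and $\eta\in(0,1]$ with (3), it evaluates $O((L/\eta)^n)$ boxes. If the rule is computable in polynomial time, the method is efficient.*

*Proof.* We always have $v\le\overline v$. As the bounds are strict, no discarded box contains a minimal point. Hence $\underline v\le v$, and both outputs are correct.

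Let $\eta$ satisfy (3), and consider a round in which all bounding intervals for the boxes in $\mathcal W$ have length at most $\eta$. We claim that after Step 1

$$\overline v\le v^+(\eta). \tag{5}$$

We may assume that $t=v^+(\eta)$ is smaller than the previous value of $\overline v$. Let $P'$ be any problem consistent with $T$. Define $P''$ by truncating each component of the difference $P'-P$ to $[-\eta,\eta]$. Its data lie between those of $P$ and $P'$, so it is consistent. It coincides with $P'$ on the boxes of $\mathcal W$, and it is an $\eta$-perturbation of $P$.

Thus $P''$ has a feasible point $x$ with objective value at most $t$. By consistency, $x$ lies in no previously discarded box. So it lies in a box of $\mathcal W$, which gives $v(P')\le t$. This proves $U(T)\le\widehat v(T)\le t$, and hence (5).

If no box survives Step 2, the algorithm stops. Every surviving box $B$ satisfies

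$$\max\{u_\omega(B),u_{h_i}(B),-\ell_{h_i}(B)\}\le\eta\le\delta,$$

and therefore $\ell_f(B)\ge v^-(\eta)$ by (1). Together with (5) we obtain $\overline v\le\underline v+\sigma(\eta)$ and

$$u_f(B)\le\ell_f(B)+\eta<\overline v+\eta\le\underline v+\varepsilon.$$

So the algorithm stops in this round.

If $\sigma<\varepsilon$, then (3) holds for small $\eta$, which proves universality. For quality $L$, such a round is reached once the edge length is at most $\eta/L$. This gives the remaining assertions. □

Apart from the computation of $U$, this argument works for all triples. The differences in Theorem 2.5 therefore come from the cost of drawing conclusions from the bounds.

## 4 Exact rules in polynomial time

In this section $n$ and $k=m-1\ge1$ are fixed. We consider a finite simplicial complex $K\subset\mathbb R^n$, a subcomplex $A$, and a simplicial map $\varphi:A\to S^k$. In the application these are $K_t$ and $A\cap K_t$. We translate questions about $\varphi$ into equations in nilpotent groups.

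### 4.1 Equations in nilpotent groups

Let $\Gamma_1\supseteq\Gamma_2\supseteq\cdots$ denote the lower central series. Consider the quotient of a free group of finite rank by $\Gamma_c$. By Magnus' theorem [15, Ch. 5], sending each generator $x$ to $1+x$ embeds this quotient into the ring of integer polynomials in noncommuting variables, modulo terms of degree at least $c$. We store an element $g$ as its image

$$1+\mu_1(g)+\dots+\mu_{c-1}(g),$$

where $\mu_j(g)$ is homogeneous of degree $j$. The map $\mu_j$ is additive on $\Gamma_j$, with kernel $\Gamma_{j+1}$.

**Lemma 4.1.** *Fix $c$, finitely many such groups, finitely many of their elements $\tau$, and finitely many homomorphisms $\alpha,\beta$ between them. Solvability of a system of equations $\alpha(g_i)=\tau\beta(g_j)$ formed from these data is decidable in polynomial time. If it is solvable, one can compute a solution $g^0$ and generators of a group $E$ such that the solution set is $g^0E$.*

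*Proof.* We use the standard induction along the central series. Write the system as a single equation $\alpha(g)=\tau\beta(g)$, with homomorphisms $\alpha,\beta:H\to H'$ between direct products of the given groups. Put

$$d(g)=\beta(g)^{-1}\tau^{-1}\alpha(g),\qquad E_j=\{e\in H\mid \beta(e)^{-1}\alpha(e)\in\Gamma_jH'\}.$$

Suppose we know generators $e_1,\dots,e_s$ of $E_j$ and some $g$ with $d(g)\in\Gamma_jH'$. For $j=1$ this is trivial. The solutions modulo $\Gamma_jH'$ form the coset $gE_j$.

Since $\Gamma_jH'$ is central modulo $\Gamma_{j+1}H'$, the map $\lambda(e)=\mu_j(\beta(e)^{-1}\alpha(e))$ is a homomorphism on $E_j$, and

$$\mu_j(d(ge))=\mu_j(d(g))+\lambda(e).$$

So there is a solution modulo $\Gamma_{j+1}H'$ exactly if the linear system

$$\sum_i\nu_i\lambda(e_i)=-\mu_j(d(g))$$

has a solution $\nu\in\mathbb Z^s$. In that case we replace $g$ by $ge^\nu$, where $e^\nu=e_1^{\nu_1}\cdots e_s^{\nu_s}$.

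The group $E_{j+1}=\ker\lambda$ is generated by $[E_j,E_j]$ and the elements $e^\nu$, where $\nu$ runs through a lattice basis of the solutions of the homogeneous linear system. In turn, $[E_j,E_j]$ is generated by the $O(s^c)$ left-normed commutators of weights $2,\dots,c-1$ in the $e_i$.

Integer linear systems can be solved in polynomial time, including a lattice basis [11]. Powers are computed from $(1+y)^\nu=\sum_{i<c}\binom\nu i y^i$. A product of $s$ elements with coefficients bounded by $R\ge1$ has coefficients of size $O((sR)^c)$. Hence each step takes polynomial time. There are only $c-1$ steps, and $E=E_c$. □

### 4.2 Three tests

We order the vertices so that $\varphi$ becomes a map of simplicial sets. Collapsing the complement of one open facet of the cross-polytope replaces its target by $Y=\Delta^k/\partial\Delta^k$. We use the following classical facts; see [17] for simplicial groups and bundles.

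**(F1)** Let $F$ be Milnor's simplicial group, which in each dimension is free on the simplices of $Y$ other than the base point. The inclusion $Y\subset F$ is a model of the canonical map from $S^k$ to the loop space of $S^{k+1}$ [18]. The homology ring of $F$ is the tensor algebra on the class of $Y$. If $S^k$ has a continuous multiplication with unit, then $Y$ is a homotopy retract of $F$ [10].

**(F2)** For $k\ge2$, Kan's loop group $G$ of $Y$ is a connected free simplicial group, of finite rank in each dimension. Its twisting function $\tau:Y_j\to G_{j-1}$ induces a weak equivalence from $Y$ to the classifying space $\overline WG$ [17].

**(F3)** For a connected free simplicial group, the connectivity of its subgroup $\Gamma_c$ tends to infinity with $c$ [4, 5].

Fix $c\ge3$ such that $\Gamma_cF$ and, for $k\ge2$, also $\Gamma_cG$ are $n$-connected.

**Lemma 4.2.** *For $k\in\{1,3,7\}$, extendability of $\varphi$ to $K$ is decidable in polynomial time.*

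*Proof.* Put $N=F/\Gamma_cF$. A simplicial extension $g:K\to N$ of $\varphi$ assigns to each $j$-simplex $\kappa$ an element $g(\kappa)\in N_j$. With $d_i$ denoting the face maps, the conditions are

$$g(d_i\kappa)=d_ig(\kappa),\qquad g(\kappa)=\varphi(\kappa)\ \text{ for }\kappa\subseteq A. \tag{6}$$

Lemma 4.1 applies to this system. The map $F\to N$ is a Kan fibration with $n$-connected fiber, so every solution lifts to an extension $K\to F$. Since simplicial groups are Kan complexes, (6) is solvable exactly if $\varphi$ has a continuous extension into $F$. All of this holds for every $k\ge 1$.

For $k=1,3,7$, the complex numbers, quaternions and octonions provide a multiplication on $S^k$. By (F1), an extension into $F$ then exists exactly if one into $S^k$ does. □

The second test depends on $K$ being a subset of Euclidean space. Cohomology has integer coefficients unless stated otherwise.

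**Lemma 4.3.** *For $K\subset\mathbb R^{2k}$, the cup product of any two classes in $H^k(K,A)$ vanishes.*

*Proof.* The ring $H^*(K,A)$ is the compactly supported cohomology of $K\setminus A$. It is the direct sum of the rings $H^*_c(K\cap W)$ over the components $W$ of $\mathbb R^{2k}\setminus A$.

If $W\subseteq K$, extension by zero is a ring homomorphism $H_c^*(W)\to H_c^*(\mathbb R^{2k})$. It is bijective in degree $2k$, and its target vanishes in degree $k$. So the products vanish.

If $W\not\subseteq K$, the first map in the exact sequence

$$H^{2k}_c(W\setminus K)\to H_c^{2k}(W)\to H_c^{2k}(K\cap W)\to0$$

is onto, because $W$ is connected. Hence $H_c^{2k}(K\cap W)=0$. □

**Lemma 4.4.** *For $k\ge2$ and $n\le2k$, extendability of $\varphi$ to $K$ is decidable in polynomial time.*

*Proof.* The Magnus coefficients are simplicial maps

$$\mu_1:F\to\widetilde{\mathbb Z}[Y],\qquad \mu_2:F\to\widetilde{\mathbb Z}[Y\wedge Y]$$

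into the reduced free abelian simplicial groups. These targets are Eilenberg–MacLane spaces of types $(\mathbb Z,k)$ and $(\mathbb Z,2k)$. Both maps factor through $N$, and $\mu_2$ vanishes on $Y$.

By (F1) and the Hurewicz theorem, the pair $(F,Y)$ is $(2k-1)$-connected, with $\pi_{2k}(F,Y)=H_{2k}(F,Y)=\mathbb Z$. A generator is the image of the fundamental class of $Y\times Y$ under multiplication. Since $\mu_2(xy)=x\otimes y$ for $x,y\in Y$, the map $\mu_2$ represents a generator of $H^{2k}(F,Y)$.

For a solution $g$ of (6), let $o(g)\in H^{2k}(K,A)$ be the class of $\mu_2g$. As $\dim K\le2k$, this is the only obstruction to deforming a lift $K\to F$ of $g$ into $Y$, relative to $A$. Thus $\varphi$ extends into $S^k$ exactly if (6) has a solution with $o(g)=0$.

If (6) is solvable, compute its solution set $g^0E$ by Lemma 4.1. The group $E$ consists of the maps $K\to N$ that are trivial on $A$. For $e\in E$ define $o(e)$ as before, and let $u(e)\in H^k(K,A)$ and $u(g^0)\in H^k(K)$ be the classes given by $\mu_1$. The map $u$ is additive on $E$. From

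$$\mu_2(gg')=\mu_2(g)+\mu_2(g')+\mu_1(g)\otimes\mu_1(g')$$

we obtain

$$o(ee')=o(e)+o(e')+u(e)\cup u(e'),\qquad o(g^0e)=o(g^0)+o(e)+u(g^0)\cup u(e).$$

By Lemma 4.3, the map $e\mapsto o(g^0e)-o(g^0)$ is therefore a homomorphism.

It remains to decide whether $-o(g^0)$ is an integer combination of its values on the generators of $E$. Cocycles for these classes are obtained by applying a fixed fundamental cocycle of $Y\wedge Y$ to $\mu_2$. With unknowns for a relative coboundary, the question is an integer linear system of polynomial size. □

The third test concerns null-homotopy. Algorithms for this problem based on Postnikov towers are due to Filakovský and Vokřínek [6]. Lemma 4.1 gives a short alternative.

**Lemma 4.5.** *For $k\ge2$ one can decide in polynomial time whether $\varphi:A\to S^k$ is null-homotopic.*

*Proof.* Put $N'=G/\Gamma_cG$. By (F2) and the choice of $c$, the map $Y\to\overline WN'$ induces isomorphisms of homotopy groups up to degree $n+1$. So $\varphi$ is null-homotopic exactly if the induced principal $N'$-bundle over $A$ has a section. A section is a solution of

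$$g(d_0\kappa)=\tau(\varphi(\kappa))\,d_0g(\kappa),\qquad g(d_i\kappa)=d_ig(\kappa)\ \text{ for }i>0,$$

where $g(\kappa)\in N'_{\dim\kappa}$ for each simplex $\kappa$ of $A$. Lemma 4.1 applies. □

### 4.3 Proof of the positive assertions

*Proof of Theorem 2.5 a) and of existence in b).* By Theorem 3.2, it suffices to provide exact rules. By Lemma 3.1, we can compute $\widehat v(T)$ with one extension test for each value $t=u_f(B)$.

For $m=0$ we check whether $K_t$ is empty. For $m=1$ we check whether some component of $K_t$ contains both labels. For $m\in\{2,4,8\}$ we use Lemma 4.2, and for $m\ge3$, $n\le2m-2$ we use Lemma 4.4. All these rules take polynomial time.

For the other even values of $m$ we use [20, Th. 1], which states that the extension problem for maps from finite simplicial pairs into an odd-dimensional sphere is decidable. This gives the universal method in b).

It remains to treat $m\ge3$ and $q\le m-1=k$. Let $U(T)$ be the least value $t=u_f(B)$ for which $\varphi|_{A\cap K_t}$ is not null-homotopic, or $+\infty$ if there is none. It is computable in polynomial time by Lemma 4.5. Null-homotopic maps extend, so $U(T)\le\widehat v(T)$.

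To prove validity, let $t=U(T)<\infty$ and let $P\in\mathcal P(n,m,q)$ be consistent with $T$. Replace each fiber of the projection of $K_t$ to the first $q$ coordinates by its convex hull. The result $\widehat K$ is a compact polyhedron, and $\psi_t<0$ holds on it by convexity.

By the Vietoris–Begle theorem, $\widehat K$ has the same cohomology as its projection, which is a compact polyhedron in $\mathbb R^q\subseteq\mathbb R^k$. This cohomology vanishes in all degrees at least $k$, for all coefficients. By obstruction theory, every map $\widehat K\to S^k$ is null-homotopic. In view of (4), $h$ must therefore have a zero in $\widehat K$. This gives $v<t$. □

## 5 Hard problems

From now on the triple is not tractable. Thus $k=m-1\ge2$, $k\ne3,7$, $n\ge2k+1$ and $q\ge m$.

### 5.1 Encoding arithmetic

Let $\iota$ generate $\pi_k(S^k)$. The Whitehead product $[\iota,\iota]\in\pi_{2k-1}(S^k)$ has infinite order for even $k$, and order two for odd $k\ne1,3,7$ [21, 1]. We write $\equiv$ for equality in the first case and for congruence modulo $2$ in the second.

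A *system* in integer unknowns $\xi_1,\dots,\xi_s$ consists of the condition $\xi_1=1$ and finitely many conditions of the forms

$$\sum_{i\in I}\xi_i=0,\qquad \xi_i\xi_{i+1}+\xi_{i+2}\xi_{i+3}\equiv0. \tag{7}$$

The linear conditions provide zero, negatives, sums, and copies of unknowns in any position. The quadratic ones then express $\xi\xi'\equiv\xi''$ and $\xi\equiv0$. With new unknowns for each arithmetic operation, polynomial equations over $\mathbb Z$ or over $\mathbb F_2$, respectively, translate into systems in polynomial time.

For even $m$, solvability of systems is therefore NP-hard. For odd $m$, the unsolvable systems are not recursively enumerable, by Matiyasevich's theorem [16].

The use of Whitehead products to encode quadratic equations comes from [3]. Our task is to realize it in $\mathbb R^{2k+1}$, with nonconvexity in only $k+1$ variables. We write

$$x=(y,b),\qquad y=(a,z)\in\mathbb R^k\times\mathbb R=\mathbb R^m,\qquad b\in\mathbb R^{n-m}.$$

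The basic piece is a higher-dimensional form of the Borromean rings.

**Lemma 5.1.** *Let $\iota_\pm$ be the classes of small $k$-spheres in $\mathbb R^m\times\{0\}$ around the points $y=(0,\pm1)$. The complement of the two planes $\{y=(0,\pm1)\}$ in $\mathbb R^{2k+1}$ contains a smoothly embedded $(2k-1)$-sphere which lies in $\{|z|\le2\}$ and represents $\pm[\iota_-,\iota_+]$.*

*Proof.* For $u,w\in\mathbb R^k$ with $|u|^2+|w|^2=1$ put

$$z=2(|u|^2-|w|^2),\qquad a=(1-z)u+(1+z)w,\qquad b=u-w.$$

For each $z$ the linear map $(u,w)\mapsto(a,b)$ is invertible, so this is an embedding. At $z=-1$ we have $a=2u\ne0$, and at $z=1$ we have $a=2w\ne0$. Hence the sphere misses both planes.

To identify its class, we may forget $b$ and collapse the contractible hyperplane $\{z=0\}$ to a point. The half $\{z\le0\}$ of the sphere is $D^k\times S^{k-1}$, with coordinates $(u,w/|w|)$. On this half, deform $a$ linearly into $2u$. Nothing moves at $z=-1$, and the boundary stays in the collapsed hyperplane.

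The resulting map $u\mapsto(2u,4|u|^2-2)$ depends only on the disc coordinate and represents $\pm\iota_-$. In the same way, the other half $S^{k-1}\times D^k$ is mapped through its disc coordinate by a representative of $\pm\iota_+$. This is the definition of the Whitehead product. □

For an even integer $D\ge8$ let

$$p_i=(0,Di)\in\mathbb R^m,\qquad V=\{(y,b)\in\mathbb R^n\mid y\notin\{p_1,\dots,p_s\}\}.$$

The set $V$ is homotopy equivalent to a wedge of $s$ spheres of dimension $k$, with classes $\iota_1,\dots,\iota_s$. So the homotopy classes of maps $\Phi:V\to\mathbb R^m\setminus\{0\}$ correspond bijectively to their vectors $\xi\in\mathbb Z^s$ of degrees around the points $p_i$.

A *lattice complex* $M$ is a finite union of closed faces of unit lattice cubes. It is a deformation retract of its closed $\frac14$-neighborhood $M^+$.

**Lemma 5.2.** *There is a $D$, depending only on $n$ and $m$, for which one can compute from a system in polynomial time*

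- *a lattice complex $M$ with polynomially bounded coordinates, at distance at least $2$ from $\mathbb R^n\setminus V$, and*
- *a map $\phi:M^+\to\mathbb R^m\setminus\{0\}$ which on each component equals $e_1$ or $y-p_1$,*

*with the following property. A map $\Phi:V\to\mathbb R^m\setminus\{0\}$ is homotopic to $\phi$ on $M$, equivalently on $M^+$, if and only if its degree vector solves the system.*

*Proof.* We construct one piece for each condition. Integer translations in the direction $b_1$ then place the pieces at mutual distance at least $1$.

For $\xi_1=1$ take the sphere $\{\|y-p_1\|=2,\ b=0\}$ and $\phi=y-p_1$. On all other pieces put $\phi=e_1$.

For a linear condition, let $C\subset\mathbb R^m$ be the comb formed by the boxes

$$[2,6]\times[-2,2]^{k-1}\times[0,D(s+1)]\quad\text{and}\quad[-2,6]\times[-2,2]^{k-1}\times[Di-2,Di+2],\ \ i\in I.$$

It is a topological ball which contains exactly the points $p_i$ with $i\in I$. The piece is the sphere $\partial C\times\{0\}$, on which $\Phi$ has degree $\sum_{i\in I}\xi_i$.

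For a quadratic condition, consider the slab $\{-3<z<7\}$ in $\mathbb R^n$ without the four planes $\{y=(0,j)\}$, $j=-1,1,3,5$. This set is simply connected. It contains two disjoint translates of the sphere from Lemma 5.1, one for the first two planes and one for the last two. They have codimension at least two, so we can orient them as we wish and join them by a thin tube. We obtain an embedded sphere representing the sum of the two Whitehead products. Fix a compact tubular neighborhood of it inside the set.

Now scale by $D/2$ and translate the four planes to $\{y=p_i\},\dots,\{y=p_{i+3}\}$. The piece is the union of the lattice cubes which meet the sphere. For large $D$ it lies in the tubular neighborhood, and this neighborhood has distance at least $2$ from $\mathbb R^n\setminus V$. Hence $\Phi$ is null-homotopic on the piece exactly if it is so on the sphere. By bilinearity, its class there is

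$$\Phi_*\big([\iota_i,\iota_{i+1}]+[\iota_{i+2},\iota_{i+3}]\big)=(\xi_i\xi_{i+1}+\xi_{i+2}\xi_{i+3})[\iota,\iota].$$

It vanishes exactly if the condition in (7) holds. All quadratic pieces are translates of one fixed complex, so the construction takes polynomial time. □

### 5.2 Lipschitz instances

Let $X$ be a lattice cube of polynomial size whose interior contains $M^+$ and all sets $\{\|y-p_i\|\le2,\ b=0\}$. Define

$$f=0,\qquad \omega(x)=1-\min_i\|y-p_i\|,\qquad h(x)=\max\{0,\,1-4\operatorname{dist}(x,M)\}\,\phi(x), \tag{8}$$

with $h=0$ outside $M^+$. As $\omega$ depends only on $y$, the rescaled problem lies in $\mathcal P(n,m,q)$. The corners of $X$ are feasible, so $v=0$.

**Lemma 5.3.** *If the system is unsolvable, then (8) satisfies $\sigma(\eta)\le2\eta$ for all $\eta<1$. If it is solvable, then $\sigma=+\infty$.*

*Proof.* The set $K=\{x\in X\mid\omega(x)\le-1\}$ contains $M$, and its inclusion into $V$ is a homotopy equivalence. Consider an $\eta$-perturbation $(f',\omega',h')$ with $\eta<1$. Then $\omega'<0$ on $K$. Moreover, $h'\simeq\phi$ on $M$, because $h=\phi$ and $\|\phi\|\ge1$ there.

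If $h'$ has no zero in $K$, its degree vector solves the system by Lemma 5.2. For an unsolvable system, every such perturbation is therefore feasible, with optimal value in $[-\eta,\eta]$.

For a solvable system, Lemma 5.2 and the theorems of Borsuk and Tietze give a continuous $\Phi:X\to\mathbb R^m$ with $\Phi=\phi$ on $M^+$ and without zeros in $\{\omega\le0\}$. For every $\tau>0$, the map $h+\tau\Phi$ has no zero in this set either. Hence $v_*=+\infty$. □

*Proof of the remaining part of Theorem 2.5 b).* After rescaling to the unit cube, the data (8) have polynomially bounded Lipschitz constants. They can be evaluated exactly at rational points in polynomial time. So the value at a vertex of a box, widened by a Lipschitz estimate, gives bounding procedures of polynomial quality $L$ which run in polynomial time.

Run an efficient method with $\varepsilon=\delta=1$. If the system is unsolvable, then (3) holds for $\eta=\frac14$, and the method stops within a polynomial time bound. If the system is solvable, the method never stops, by Lemmas 2.3 and 5.3. This decides an NP-hard problem in polynomial time. □

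### 5.3 Polynomial instances

The map $h$ in (8) vanishes on an open set. Approximating it by a polynomial is not enough for part c), since the approximation may have regular zeros, which survive small perturbations. We add a scalar factor whose zero set contains these zeros and cuts their surroundings into small pieces.

**Lemma 5.4.** *Fix $r\ge0$. From a system one can compute a problem in $\mathcal P(n,m,q)$ with rational polynomial data and $v=0$ that has the following properties.*

*a) If the system is unsolvable, the problem is well-posed.*

*b) If the system is solvable, there are infeasible problems in $\mathcal P(n,m,q)$ with rational polynomial data arbitrarily close to it in the $C^r$-norm.*

*Proof.* Keep $X$, $M$, $K$ and $h$ from Section 5.2, and keep $f=0$. Put

$$\widetilde\omega(x)=-\prod_i\big(|y-p_i|^2-1\big),\qquad E=\{x\in X\mid\widetilde\omega(x)\le0\}.$$

Then $E$ is a connected compact subset of $V$, and $\widetilde\omega<0$ on $K$.

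Using Bernstein polynomials, compute a rational polynomial map $g$ with $|g-h|<\frac14$ on $X$. Then $|g|>\frac34$ on $M$. On $M'=\{x\mid\operatorname{dist}(x,M)<\frac18\}$ we have $|h|>\frac12$, and hence $g\simeq\phi$.

From a sufficiently fine grid, compute a cover of $E\setminus M'$ by open Euclidean balls $B_j$ with rational centers $c_j$ and a common rational radius $\rho$. Choose them so that their closures lie in $V\setminus M$ and each $g(B_j\cap X)$ has Euclidean diameter less than $\frac12$. Define

$$\gamma(x)=\Big(\big|g(x)-\tfrac14e_1\big|^2-\tfrac1{16}\Big)\prod_j\big(|x-c_j|^2-\rho^2\big),\qquad \widetilde h=\gamma^{2r+2}g.$$

The required problem is $(0,\widetilde\omega,\widetilde h)$. The connected set $E$ has points inside and outside some ball, so $\gamma$ has a zero in $E$. Thus $v=0$.

a) No factor of $\gamma$ vanishes on $M$, so $\widetilde h\simeq\phi$ on $M$. As in Lemma 5.3, every sufficiently small perturbation has a feasible point in $K$. Hence $\sigma=0$.

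b) Choose $\Phi:V\to\mathbb R^m\setminus\{0\}$ whose degree vector solves the system. For $\theta>0$ let $E_\theta=\{x\in E\mid\gamma(x)^2\ge\theta\}$. The first factor of $\gamma$ vanishes wherever $g$ does, so $g$ has no zero in $E_\theta$. We claim that

$$g\simeq\Phi\quad\text{on }E_\theta. \tag{9}$$

The signs of the factors of $\gamma$ split $E_\theta$ into finitely many disjoint compact pieces, and it suffices to prove (9) on each piece $Z$. If $Z$ lies outside all balls, then $Z\subseteq M'$, where $g\simeq\phi\simeq\Phi$.

Otherwise $Z$ lies in a ball $B_j\subset V$, so $\Phi$ is null-homotopic on $Z$. There are two cases for the first factor of $\gamma$.

- If it is negative on $Z$, then $g(Z)$ misses the ray $(-\infty,0]e_1$.
- If it is positive on $Z$, then $g(Z)$ misses the segment $[0,\frac12]e_1$. Since its diameter is less than $\frac12$, it misses one of the rays $(-\infty,0]e_1$ and $[0,\infty)e_1$.

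The complement of either ray is a contractible subset of $\mathbb R^m\setminus\{0\}$. So $g$ is null-homotopic on $Z$ as well, and (9) follows.

By (9), the map $g|_{E_\theta}$ extends to a map on $E$ without zeros. Approximating it, we find a polynomial map $\Psi$ without zeros in $E$ such that $\langle\Psi,g\rangle>0$ on $E_\theta$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. For $\tau>0$ put

$$h'=\chi(\gamma^2/\theta)\,\widetilde h+\tau\Psi.$$

On $E_\theta$ we have $\langle h',g\rangle>0$, and on $E\setminus E_\theta$ we have $h'=\tau\Psi$. Hence $h'$ has no zero in $E$.

The function $t\mapsto(1-\chi(t/\theta))\,t^{r+1}$ has $C^r$-norm $O(\theta)$ on $[0,\infty)$. By the chain rule,

$$\|h'-\widetilde h\|_{C^r}\le O(\theta)+\tau\|\Psi\|_{C^r}.$$

This becomes arbitrarily small if we choose first $\theta$ and then $\tau$. Finally, we approximate $h'$ in $C^r$ by a rational polynomial map, closely enough that it still has no zero in $E$. □

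*Proof of Theorem 2.5 c).* Suppose a method as described exists. Given a system, run it on the problem from Lemma 5.4, with strict Lipschitz bounds for the data and their derivatives up to order $r$. If the system is unsolvable, the method stops.

If the system is solvable, it cannot stop. Otherwise the finitely many strict bounds it has received would also be valid for one of the infeasible problems from Lemma 5.4 b). No output is correct for both a feasible and an infeasible problem.

So the unsolvable systems would be recursively enumerable, a contradiction. □

Lemma 5.4 also has a consequence which does not refer to bounding procedures.

**Corollary 5.5.** *It is undecidable whether a problem with rational polynomial data, five variables, three equations and one inequality is well-posed.*

*Proof.* For $(n,m,q)=(5,3,3)$ and $r=0$, the problem from Lemma 5.4 is well-posed exactly if the system is unsolvable. □

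For comparison, [7] shows that the size of the perturbations which a zero of a polynomial system survives cannot be approximated. Corollary 5.5 concerns arbitrarily small perturbations, in a fixed number of variables.

## 6 Final remarks

Without equations, one point at which the improvement function is negative yields a valid upper bound. With equations, the role of this point is taken by a set on which the improvement function is negative and from which the zeros of $h$ cannot be removed. Theorem 2.5 determines when such sets can be recognized, and at what cost.

The formulation of a problem matters. Replacing the inequality in Lemma 5.4 by an equation with a slack variable leads to a tractable class with $q=0$. If this reformulation always preserved well-posedness, part a) of the theorem would let us enumerate the unsolvable systems. So introducing a slack variable can destroy well-posedness.

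The polynomial time bounds hold for fixed dimensions and may have large degree, and we make no claim about practical performance. The negative parts of Theorem 2.5 concern methods based on strict bounds. They do not apply to symbolic methods, which can solve polynomial problems by quantifier elimination. Finally, Lemma 2.3 concerns bounds on function values only. We have not determined on which further problems derivative bounds allow termination.
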